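\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}

\title{\bf A Short Proof for System Identification from\\
Partial Observations under Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the identification of a partially observed linear system
whose state is attacked at random times. Kim and Lavaei showed that if the
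attack probability is below $1/(4k-2)$, the $\ell_1$-norm estimator finds the
first $2k$ Markov parameters exactly when $A^{2k-1}=0$, and up to an error
exponentially small in $k$ in general. Their proof treats one direction at a
time and then covers the sphere with a net. We give a shorter, self-contained
proof that treats all directions at once. One coin toss per sample turns the
attack pattern into fair signs, and an elementary comparison then reduces the
problem to the length of a Gaussian vector. No net or concentration theorem is
needed. The proof also gives explicit constants, removes a logarithmic factor
from the required time, and removes the input dimension from the error bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model of a dynamical system often has to be learned from its inputs and
outputs, and the right estimator depends on the disturbances in the data.
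Least-squares is well suited to independent zero-mean noise. When the
disturbances are occasional but chosen by an adversary, non-smooth estimators
can recover a fully observed system exactly \cite{yalcin,prevailing}.

With partial observations, the usual first step is to estimate the Markov
parameters, from which a state-space model can be built \cite{oymak,sarkar}.
For finite impulse response systems, Xu, Bai, and Cho \cite{xu} showed that
$\ell_1$ minimization corrects a constant fraction of outliers. Kim and Lavaei
\cite{source} considered attacks on the state of a general stable system. Their
main result is that the $\ell_1$-norm estimator is exact for nilpotent systems
and has an exponentially small error otherwise
\cite[Theorems 2 and 3]{source}. It has since been extended to the
$\ell_2$-norm estimator \cite{bridging}, to nonlinear systems \cite{nonlinear},
and to systems with a defense filter \cite{defense}.

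The difficult part of this result is to show that the clean samples outweigh
the attacked ones in every direction. To the best of our knowledge, the
existing proofs \cite{source,bridging,nonlinear} all take three steps: a
concentration bound for a fixed direction, a second bound comparing nearby
directions, and a union bound over a net of the sphere. In
\cite{source,bridging}, each of the first two steps relies on the Gaussian
concentration theorem for Lipschitz functions.

In this paper, we replace the three steps by one comparison with a Gaussian
vector. Apart from two one-dimensional Gaussian integrals, we use only the
triangle, Cauchy--Schwarz, Jensen, and Markov inequalities. Under the
assumptions of \cite{source}, we show that:
\begin{enumerate}
\item exact recovery for a nilpotent system holds after the time given in
\cite{source}, and the logarithm multiplying the dimension in that time can be
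dropped;
\item the error bound for a general system holds after the same time, and its
factor $\sqrt m$ can be dropped, where $m$ is the number of inputs.
\end{enumerate}

The ideas behind the comparison are classical. It is a form of symmetrization
followed by contraction \cite[Lemma 6.3 and Theorem 4.12]{ledoux}, a route that
Plan and Vershynin \cite[Lemma 2.1]{plan} took for sums of absolute values of
independent Gaussian measurements. Splitting a dependent sum into independent
subsequences and recombining them by convexity goes back to Hoeffding
\cite[Section 5]{hoeffding}. The deterministic reduction in
Theorem~\ref{thm:basic} is that of \cite{source}, applied row by row. Our
contribution is to observe that in this problem symmetrization removes the bias
of the attack pattern and the mean of the input term in a single step, after
which contraction takes two lines. We prove both steps in full.

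Sections~\ref{sec:prelim} and~\ref{sec:problem} contain the tools and the
model. Section~\ref{sec:main} proves the main result, first for nilpotent and
then for general systems. Section~\ref{sec:retrieve} records the consequence
for the Hankel matrix, and Section~\ref{sec:conclusion} concludes. The two
lemmas are proved in the Appendix.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|_1$ for the $\ell_1$-norm,
$\|\cdot\|_2$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the
Frobenius norm. The Gaussian law with mean zero and covariance $\Omega$ is
$N(0,\Omega)$, and logarithms are natural. A \emph{fair sign} is uniform on
$\{-1,1\}$. As in \cite{source}, the signed indicator $\mathbb{I}\{E\}$ is $1$
on the event $E$ and $-1$ on its complement.

\section{Preliminaries}\label{sec:prelim}

The size of an attack is measured as follows \cite{vershynin}.

\begin{definition}[Sub-Gaussian norm]\label{def:subg}
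For a scalar random variable $z$ and a random vector $w$, let
\[
\|z\|_{\psi_2}=\inf\{c>0:\E\, e^{z^2/c^2}\le 2\},\qquad
\|w\|_{\psi_2}=\sup_{\|a\|_2\le1}\|a^\top w\|_{\psi_2}.
\]
\end{definition}

These are norms, and for $c>0$ the bound $\|z\|_{\psi_2}\le c$ is equivalent to
$\E\, e^{z^2/c^2}\le2$. For $g\sim N(0,1)$, we have
\begin{equation}\label{eq:gauss}
\E|g|=\sqrt{2/\pi}>3/4,\qquad \E\, e^{g^2/4}=\sqrt2 ,
\end{equation}
and in particular $\|g\|_{\psi_2}\le2$.

The next lemma says that absolute values multiplied by fair signs can be
erased. It is a one-sided version of the contraction principle \cite{ledoux}
for the absolute value.

\begin{lemma}\label{lem:erase}
Let $V_1,\dots,V_N\in\R^d$ be fixed and let $\epsilon_1,\dots,\epsilon_N$ be
independent fair signs. For every nondecreasing function $\Phi$ on
$[0,\infty)$,
\[
\E\,\Phi\Big(\max_{\|s\|_2\le1}\sum_{t=1}^N\epsilon_t|s^\top V_t|\Big)
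\le \E\,\Phi\Big(\Big\|\sum_{t=1}^N\epsilon_tV_t\Big\|_2\Big).
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

We work in the setting of \cite{source}. The system is
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,\qquad t=0,1,\dots,
\end{equation}
with state $x_t\in\R^n$, input $u_t\in\R^m$, output $y_t\in\R^r$, and attack
$w_t\in\R^n$. Only the inputs and outputs are known. Throughout the paper, the
inputs are independent $N(0,\gamma^2I_m)$ vectors with $\gamma>0$, and $k\ge1$
is a fixed integer.

\begin{assumption}[Spectral norm]\label{as:stable}
$\|A\|_2<1$.
\end{assumption}

\begin{assumption}[Sub-Gaussian norm]\label{as:subg}
For some $\eta>0$, we have $\|x_0\|_{\psi_2}\le\eta$, and for each $t\ge0$ the
conditional law of $w_t$ given $x_0,w_0,\dots,w_{t-1}$ almost surely has
sub-Gaussian norm at most $\eta$.
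\end{assumption}

\begin{definition}[Markov parameter matrix]
The matrix to be estimated is
\[
G_k^*=[\,D\ \ CB\ \ CAB\ \cdots\ CA^{2k-2}B\,]\in\R^{r\times 2km}.
\]
\end{definition}

For $t$ in $\mathcal T=\{2k-1,\dots,T+2k-2\}$, let
$\bU_t=[u_t^\top\ \cdots\ u_{t-2k+1}^\top]^\top\sim N(0,\gamma^2I_{2km})$.
Iterating \eqref{eq:system} gives
\begin{equation}\label{eq:io}
y_t=G_k^*\bU_t+v_t+CA^{2k-1}x_{t-2k+1},\qquad
v_t=\sum_{j=0}^{2k-2}CA^jw_{t-1-j}.
\end{equation}
The $\ell_1$-norm estimator $\hat G_k$ is any solution of
\begin{equation}\label{eq:est}
\min_{G\in\R^{r\times2km}}\ \sum_{t\in\mathcal T}\|y_t-G\bU_t\|_1 .
\end{equation}
A solution exists because this is a feasible linear program that is bounded
below. The last assumption limits how often the adversary acts.

\begin{assumption}[Probabilistic attack]\label{as:attack}
There are independent $\mathrm{Bernoulli}(p)$ variables $\xi_0,\xi_1,\dots$,
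independent of the inputs, such that $w_t=0$ whenever $\xi_t=0$. Moreover,
$p<\frac1{4k-2}$.
\end{assumption}

The independence of the attack times and the inputs is also used in
\cite[proof of Lemma 3]{source}. The attack \emph{values} may depend on the
inputs. We write
\[
q=1-(1-p)^{2k-1}\le(2k-1)p<\tfrac12 .
\]

\section{Analysis of the $\ell_1$-norm Estimator without a Net}\label{sec:main}

Let $\sigma_t=\mathbb{I}\{\xi_{t-1}=\dots=\xi_{t-2k+1}=0\}\in\{-1,1\}$. This
sign is independent of $\bU_t$, has mean $1-2q$, and satisfies $v_t=0$ whenever
$\sigma_t=1$. The advantage of the clean samples in a direction $s\in\R^{2km}$
is
\[
F(s)=\sum_{t\in\mathcal T}f_t(s),\qquad f_t(s)=\sigma_t|s^\top\bU_t| .
\]
For $i\in\{1,\dots,r\}$, let $\Delta_i^\top$ and $a_i^\top$ be the $i$th rows
of $G_k^*-\hat G_k$ and $CA^{2k-1}$, respectively, and let $v_t^i$ be the $i$th
entry of $v_t$.

\subsection{Exact Recovery in the Nilpotent Case}

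We begin with a deterministic inequality. It is stated for any $A$, so that it
serves both subsections.

\begin{theorem}\label{thm:basic}
Suppose that Assumption~\ref{as:attack} holds. Every solution of \eqref{eq:est}
satisfies
\begin{equation}\label{eq:basic}
F(\Delta_i)\le2\sum_{t=0}^{T-1}|a_i^\top x_t|,\qquad i=1,\dots,r.
\end{equation}
\end{theorem}

\begin{proof}
Let $b_t=\Delta_i^\top\bU_t$ and $e_t=a_i^\top x_{t-2k+1}$. By the triangle
inequality,
\[
|b_t+v_t^i+e_t|-|v_t^i+e_t|\ \ge\ \sigma_t|b_t|-2|e_t| ,
\]
where we use $v_t^i=0$ in the case $\sigma_t=1$. Problem \eqref{eq:est}
separates over the rows of $G$, so \eqref{eq:io} and the optimality of the
$i$th row show that the left-hand sides have a nonpositive sum over
$t\in\mathcal T$.
\end{proof}

It remains to bound $F$ from below, which is the heart of the paper.

\begin{theorem}\label{thm:uniform}
Suppose that Assumption~\ref{as:attack} holds. Let $\delta\in(0,1]$ and
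\begin{equation}\label{eq:time}
T\ge\frac{1024\,k}{(1-2q)^2}\Big[2km+\log\frac r\delta\Big].
\end{equation}
With probability at least $1-\delta/2$, for all $s\in\R^{2km}$ and all $i$,
\begin{equation}\label{eq:uniform}
\sum_{t\in\mathcal T}\mathbb{I}\{v_t^i=0\}\,|s^\top\bU_t|\ \ge\ F(s)\ \ge\
\tfrac12\gamma(1-2q)T\,\|s\|_2 .
\end{equation}
On this event, if $A^{2k-1}=0$, then \eqref{eq:est} has the unique solution
$G_k^*$.
\end{theorem}

\begin{proof}
The first inequality holds because $\mathbb{I}\{v_t^i=0\}\ge\sigma_t$. If
$A^{2k-1}=0$, then $a_i=0$, so \eqref{eq:basic} and \eqref{eq:uniform} force
$\Delta_i=0$ for all $i$. We now prove the second inequality.

Split $\mathcal T$ into its $2k$ residue classes $J$ modulo $2k$, each of size
at most $\lceil T/(2k)\rceil\le T/k$. Define
\[
Z_J=\max_{\|s\|_2\le1}\sum_{t\in J}\big(\E f_t(s)-f_t(s)\big)\ge0,\qquad
Z=\sum_JZ_J .
\]
By \eqref{eq:gauss} and homogeneity,
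$F(s)\ge\big(\frac34\gamma(1-2q)T-Z\big)\|s\|_2$ for all $s$. Hence it is
enough to show that $Z\le\frac14\gamma(1-2q)T$.

Fix a class $J$. The pair $(\sigma_t,\bU_t)$ depends only on
$(\xi_\tau,u_\tau)$ for $t-2k<\tau\le t$, so the pairs with $t\in J$ are
independent. For each $t\in J$, toss a fair coin and draw a fresh copy
$(\sigma_t',\bU_t')$ of the pair, independently of everything else. Set
\[
(\epsilon_t,V_t)=
\begin{cases}
(\sigma_t',\,\bU_t') & \text{on heads},\\
(-\sigma_t,\,\bU_t) & \text{on tails}.
\end{cases}
\]
The law of $(\epsilon_t,V_t)$ is the equal mixture of the laws of
$(\sigma_t,\bU_t)$ and $(-\sigma_t,\bU_t)$. Thus the $\epsilon_t$ are fair
signs, $V_t\sim N(0,\gamma^2I_{2km})$, and all of these variables are
independent. If $\E'$ averages over the coins and the copies only, then
\[
\E'\big[\epsilon_t|s^\top V_t|\big]=\tfrac12\big(\E f_t(s)-f_t(s)\big),
\qquad\text{so}\qquad
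\frac{Z_J}2\le\E'\max_{\|s\|_2\le1}\sum_{t\in J}\epsilon_t|s^\top V_t| .
\]
The function $\Phi(z)=\exp\big(kz^2/(4\gamma^2T)\big)$ is convex and increasing
on $[0,\infty)$. Jensen's inequality, followed by Lemma~\ref{lem:erase}
conditionally on the $V_t$, gives
\begin{equation}\label{eq:chain}
\E\,\Phi\Big(\frac{Z_J}2\Big)
\le\E\,\Phi\Big(\max_{\|s\|_2\le1}\sum_{t\in J}\epsilon_t|s^\top V_t|\Big)
\le\E\,\Phi\Big(\Big\|\sum_{t\in J}\epsilon_tV_t\Big\|_2\Big)
\le2^{km}.
\end{equation}
The last step is \eqref{eq:gauss}, since the $2km$ coordinates of
$\sum_{t\in J}\epsilon_tV_t$ are independent centered Gaussians of variance
$\gamma^2|J|\le\gamma^2T/k$.

Finally, $Z/(4k)$ is the average of the $2k$ variables $Z_J/2$, so
$\E\,\Phi(Z/(4k))\le2^{km}$ by convexity. Markov's inequality and
\eqref{eq:time} yield
\[
\mathbb P\Big(Z>\tfrac14\gamma(1-2q)T\Big)
\le2^{km}\exp\Big(-\frac{(1-2q)^2T}{1024\,k}\Big)
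\le\Big(\frac2{e^2}\Big)^{km}\frac\delta r\le\frac\delta2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:time}
Inequality \eqref{eq:uniform} is the conclusion of \cite[Theorem 2]{source},
which asks for $T$ of order at least
\[
\frac k{(1-2q)^2}\Big[km\log\frac{km}{1-2q}+\log\frac r\delta\Big].
\]
The first logarithm comes from the size of the net and is absent from
\eqref{eq:time}.\footnote{That logarithm is at least $\log2$ unless $km=1$. For
$km=1$, it must be read as bounded below by a positive constant, since the
condition would otherwise admit one sample for two unknowns.} The chain
\eqref{eq:chain} takes the place of Lemmas 3 and 4 of \cite{source}, the
concentration theorem behind them, and the covering argument. It also accounts
for the randomness of the attack times, which Gaussian concentration in the
inputs does not control by itself.
\end{remark}

\subsection{Estimation Error in the General Case}

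When $A^{2k-1}\ne0$, we also have to bound the right-hand side of
\eqref{eq:basic}. For each row, this involves only one linear functional of the
state.

\begin{lemma}\label{lem:state}
Suppose that Assumptions~\ref{as:stable} and~\ref{as:subg} hold. For each fixed
$a\in\R^n$, with probability at least $1-2e^{-T/4}$,
\[
\sum_{t=0}^{T-1}|a^\top x_t|\le
\frac{\|a\|_2\,(\eta+2\gamma\|B\|_2)\,T}{1-\|A\|_2}.
\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{thm:error}
Suppose that Assumptions~\ref{as:stable}, \ref{as:subg}, and~\ref{as:attack}
hold, and let $\delta\in(0,1]$ and $T$ satisfy \eqref{eq:time}. With
probability at least $1-\delta$, every solution of \eqref{eq:est} satisfies
\begin{equation}\label{eq:error}
\|G_k^*-\hat G_k\|_F\le\beta_k:=
\frac{4\,\|CA^{2k-1}\|_F}{(1-\|A\|_2)(1-2q)}
\Big(\frac\eta\gamma+2\|B\|_2\Big).
\end{equation}
\end{theorem}

\begin{proof}
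By \eqref{eq:time}, we have $T/4\ge2+\log(r/\delta)$, so
$2re^{-T/4}\le\delta/2$. Therefore \eqref{eq:uniform} and the bounds of
Lemma~\ref{lem:state} for $a_1,\dots,a_r$ hold together with probability at
least $1-\delta$. On this event, Theorem~\ref{thm:basic} gives
\[
\tfrac12\gamma(1-2q)T\,\|\Delta_i\|_2\le F(\Delta_i)\le
\frac{2\|a_i\|_2\,(\eta+2\gamma\|B\|_2)\,T}{1-\|A\|_2}.
\]
Squaring and summing over $i$ proves \eqref{eq:error}.
\end{proof}

\begin{remark}
Since $\|CA^{2k-1}\|_F\le\sqrt r\,\|C\|_2\|A^{2k-1}\|_2$ and $m\ge1$, we have
\[
\beta_k\le\frac{8\sqrt r\,\|C\|_2\|A^{2k-1}\|_2}{(1-\|A\|_2)(1-2q)}
\Big(\frac\eta\gamma+\sqrt m\,\|B\|_2\Big).
\]
This is the bound of \cite[Theorem 3]{source}, with the constant $8$.
Assumption~\ref{as:stable} is used only to bound $\sum_{j\ge0}\|A^j\|_2$ by
$1/(1-\|A\|_2)$. With this sum in place of its bound, Theorem~\ref{thm:error}
holds whenever the spectral radius of $A$ is below one.
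\end{remark}

\begin{remark}
The proof in \cite{source} bounds $\sum_t\|x_t\|_2$ and takes $\eta$ as a bound
on the sub-Gaussian norm of the scalar $\|w_t\|_2$. Under
Definition~\ref{def:subg}, that norm can be of order $\eta\sqrt n$, and such a
factor appears in \cite{bridging}. Working row by row avoids $\|w_t\|_2$, so
the bound is free of $n$ under Assumption~\ref{as:subg} exactly as stated.
\end{remark}

\section{From the Markov Parameter Matrix to the True System}
\label{sec:retrieve}

The remaining step in \cite{source} is deterministic, and we recall it to show
what Theorem~\ref{thm:error} supplies. Let
$\mathcal H=(CA^{i+j}B)_{i,j\ge0}$ be the block Hankel matrix, and let
$\mathcal H_k$ keep its blocks with $i,j<k$ and have zeros elsewhere. Form
$\hat{\mathcal H}_k$ in the same way from the blocks of $\hat G_k$, and let
$\hat D$ be the first block of $\hat G_k$.

\begin{corollary}\label{cor:hankel}
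On the event of Theorem~\ref{thm:error}, we have $\|D-\hat D\|_F\le\beta_k$ and
\[
\|\mathcal H-\hat{\mathcal H}_k\|_2\le
\frac{2\|C\|_2\|A^k\|_2\|B\|_2}{1-\|A\|_2^2}+\sqrt k\,\beta_k .
\]
\end{corollary}

\begin{proof}
The matrix $D-\hat D$ is a submatrix of $G_k^*-\hat G_k$. So is each of the
first $k$ block rows of $\mathcal H_k-\hat{\mathcal H}_k$, up to zero padding,
and the other rows vanish. This gives the first claim and
$\|\mathcal H_k-\hat{\mathcal H}_k\|_2\le\sqrt k\,\beta_k$. Next, split
$\mathcal H-\mathcal H_k$ into the blocks with $i\ge k$ and those with
$i<k\le j$. Each part is a padded submatrix of $\mathcal OA^k\mathcal R$, where
$\mathcal O$ is the block column $(CA^i)_{i\ge0}$ and $\mathcal R$ is the block
row $(A^jB)_{j\ge0}$. Summing geometric series gives
$\|\mathcal O\|_2\|\mathcal R\|_2\le\|C\|_2\|B\|_2/(1-\|A\|_2^2)$.
\end{proof}

\begin{remark}
The bounds on the balanced truncation in \cite[Theorem 4]{source} come from
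inserting a Hankel error bound into the perturbation result
\cite[Proposition 14.2]{sarkar}. Up to an absolute constant,
Corollary~\ref{cor:hankel} is at least as strong as the bound inserted there.
We neither change nor reprove that last step, and none of our results depends
on it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We gave an elementary proof of the theorem of Kim and Lavaei on the
$\ell_1$-norm estimator under partial observations and adversarial attacks.
After one coin toss per sample, the worst deviation over all directions is
controlled by the length of a Gaussian vector. Exact recovery for nilpotent
systems and the exponentially small error for general systems then follow from
one deterministic inequality, with explicit constants and a slightly better
order in both the time and the error.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:erase}}

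\begin{proof}
We replace $|s^\top V_t|$ by $s^\top V_t$ for one index $t$ at a time.
Condition on all signs except $\epsilon_t$, and let $h(s)$ be the sum of the
other $N-1$ terms in their current form. All maxima below are over
$\|s\|_2\le1$, and they are nonnegative because $h(0)=0$. With
$M_\pm=\max_s\,(h(s)\pm s^\top V_t)$, we have
\begin{align*}
\max_s\,\big(h(s)+|s^\top V_t|\big)&=\max\{M_+,M_-\},\\
\max_s\,\big(h(s)-|s^\top V_t|\big)&\le\min\{M_+,M_-\}.
\end{align*}
Apply $\Phi$ to both lines and average them. The left side becomes the
conditional expectation before the replacement. The right side becomes
$\frac12(\Phi(M_+)+\Phi(M_-))$, which is the conditional expectation after it.
Once all $N$ terms are replaced, the maximum is
$\max_s s^\top\sum_t\epsilon_tV_t=\|\sum_t\epsilon_tV_t\|_2$.
\end{proof}

\subsection*{B. Proof of Lemma \ref{lem:state}}

\begin{proof}
By scaling, we may take $\|a\|_2=1-\|A\|_2$. Let
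$\phi(z)=\sum_{j=0}^{T-1}|a^\top A^jz|$. For any random vector $z$, the
triangle inequality gives
\begin{equation}\label{eq:phi}
\|\phi(z)\|_{\psi_2}\le\sum_{j\ge0}\|a\|_2\|A^j\|_2\|z\|_{\psi_2}
\le\|z\|_{\psi_2}.
\end{equation}
Put $z_0=x_0$ and $z_\tau=w_{\tau-1}$ for $\tau\ge1$. Then
$x_t=\sum_{\tau\le t}A^{t-\tau}z_\tau+\sum_{\tau<t}A^{t-1-\tau}Bu_\tau$, and
hence
\begin{equation}\label{eq:unroll}
\sum_{t=0}^{T-1}|a^\top x_t|\le
\sum_{\tau=0}^{T-1}\phi(z_\tau)+\sum_{\tau=0}^{T-1}\phi(Bu_\tau).
\end{equation}
Assumption~\ref{as:subg} and \eqref{eq:phi}, applied to the conditional law of
$z_\tau$, give $\E[e^{\phi(z_\tau)^2/\eta^2}\mid z_0,\dots,z_{\tau-1}]\le2$.
Successive conditioning then shows that
$\E\exp\big(\sum_{\tau<T}\phi(z_\tau)^2/\eta^2\big)\le2^T$. By the
Cauchy--Schwarz and Markov inequalities,
\[
\mathbb P\Big(\sum_{\tau<T}\phi(z_\tau)>\eta T\Big)\le
\mathbb P\Big(\sum_{\tau<T}\phi(z_\tau)^2>\eta^2T\Big)
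\le(2/e)^T\le e^{-T/4}.
\]
The vectors $Bu_\tau$ are independent, and
$\|Bu_\tau\|_{\psi_2}\le2\gamma\|B\|_2$ by \eqref{eq:gauss}. The same argument
shows that the last sum in \eqref{eq:unroll} exceeds $2\gamma\|B\|_2T$ with
probability at most $e^{-T/4}$ (it vanishes if $B=0$). A union bound finishes
the proof.
\end{proof}

\end{document}
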